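# No Circle to Spare: The Cost of the Greedy Guarantee under Locality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

To recommend birding trips, Xue et al. (2013) choose $k$ of $n$ locations that fit in a circle of given radius, so as to maximize a monotone submodular function. Their $(1-1/e)$ approximation runs the greedy algorithm on a quadratic number of circles. We show that this enumeration is essentially optimal. For general monotone submodular objectives, every randomized algorithm with the same guarantee needs $n^3/\mathrm{polylog}\, n$ value queries, even for polylogarithmic $k$. We also determine how much a larger radius helps. In any fixed dimension $d$, if the radius may grow by a small factor $1+\eta$, the query complexity is $nq^d$, where $q=\min\{n,1/\eta\}$, up to factors polylogarithmic in $q$ and $k$. Finally, for explicitly given coverage objectives with $m$ species and the exact radius, attaining $1-1/e$ in time $n^{d+1-\lambda}(mk)^{O(1)}$ for a fixed $\lambda>0$ would give an exponential speedup for CNF satisfiability with polynomially many clauses of unbounded width.

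## 1 Introduction

Citizen science depends on volunteers, and one way to keep them involved is to recommend rewarding outings. Xue et al. (2013) developed such recommendations for *eBird*. A traveling birder wants to see many species, but has time only for a few places that are close to each other. This leads to their problem `(k,r)-BestPlaces`: *among $n$ locations, find at most $k$ that fit in a circle of radius $r$ and maximize the expected number of species observed.*

They give two algorithms with guarantees. `EnumAllCircles` applies the greedy algorithm (Nemhauser, Wolsey, and Fisher 1978) inside each of $O(n^2)$ circles and achieves the ratio $1-1/e$. On one of their instances it examines 30 million circles and takes about 19 hours. `EnumHexagonCircles` makes a linear number of greedy calls, but it doubles the radius and its proven ratio is three times smaller.

No larger constant than $1-1/e$ can be achieved with polynomially many queries, or in polynomial time unless P = NP, even without the circle (Nemhauser and Wolsey 1978; Feige 1998). The running time looks much easier to improve. Neighboring circles contain almost the same locations, so one expects their greedy runs to share most of their work.

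We show that in the worst case they cannot. We first consider algorithms that, like the two above, use the objective as a monotone submodular black box. Such algorithms need $n^3/\mathrm{polylog}\, n$ evaluations to guarantee $1-1/e$, which amounts to $n^2/\mathrm{polylog}\, n$ greedy calls. The bound is unconditional. It extends to a nearly tight trade-off between the number of evaluations and the violation of the radius, in every fixed dimension. We then consider algorithms that can read the table of observation probabilities. For these we prove a nearly cubic time bound at the exact radius, under a hypothesis on CNF satisfiability.

The closest earlier lower bound that we know is due to Jiang et al. (2026). By perturbing the function $1-e^{-|S|/k}$, they show that *deterministic* algorithms need $\Omega(n^{4/3})$ queries to attain exactly $1-1/e$ under a cardinality constraint alone. Randomized algorithms need only $O(n\log 2k)$ queries in that setting, so our bound has to come from the geometry. Chen and Peng (2022) prove that maintaining a $0.584$ approximation through $n$ insertions and deletions takes nearly $n^2$ queries in total. Their algorithms must answer after every update, whereas ours may inspect all locations and return a single set. Placing a region without a cardinality constraint has been studied for submodular scores by Feng et al. (2016). For additive scores and $d\ge2$, a best ball can be found in time $O(n^d)$ (Chazelle and Lee 1986; Petručeņa 2026).

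Sections 2 and 3 state the two results and describe the constructions. The appendix contains the proofs.

## 2 Black-Box Problem: Submodular Maximization with Locality Constraints

Let $P$ be a set of $n$ locations in $\mathbb R^d$, with $d$ fixed. Let $f:2^P\to\mathbb R$ be monotone and submodular, with $f(\emptyset)=0$. Write $OPT$ for the largest value of a set of at most $k$ locations that fits in a closed ball of radius $r$. An algorithm knows the locations and may query $f$ on any set, feasible or not. We count queries in the worst case.

An *$(\alpha,\eta)$-approximation* returns a set $S$ such that $|S|\le k$, $S$ fits in a ball of radius $(1+\eta)r$, and $f(S)\ge\alpha\, OPT$. A randomized algorithm may either meet all three conditions with probability $2/3$, or meet the first two always and the third in expectation. Put
$$q=\min\{n,1/\eta\},$$
with $q=n$ when $\eta=0$. Enumeration gives the following routine upper bound.

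**Proposition 2.1.** *For $0\le\eta\le1$, a $(1-1/e,\eta)$-approximation can be found with $O(knq^d)$ queries deterministically, and with $O(nq^d\log 2k)$ queries using randomization.*

Our main result is that enumeration is optimal up to logarithmic factors.

**Theorem 2.2.** *For every $d\ge1$ there is a constant $C$ such that the following holds whenever $q\ge C$. Every randomized $(1-1/e-(\log q)^{-C},\,\eta)$-approximation for monotone submodular objectives makes at least*
$$\frac{nq^d}{(\log q)^C}$$
*queries on some instance with $n$ locations and $k\le(\log q)^C$.*

For $d=2$ and $\eta=0$ the bound is $n^3/\mathrm{polylog}\, n$. A greedy call makes $O(nk)$ queries, so the number of calls in `EnumAllCircles` can be reduced by at most a polylogarithmic factor. The theorem also applies to bi-criteria algorithms that keep the ratio $1-1/e$. In the plane, for fixed $0<\lambda<2$, the smallest violation attainable with $n^{1+\lambda}$ queries is $\eta=n^{-\lambda/2}$, up to polylogarithmic factors.

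We scale so that $r=1$. The geometry enters the proof only through the following object. A *separating tree* is a rooted tree whose leaves all have the same depth $T$. The root has one child, and every other internal node has one or two. Each non-root node carries a point of $\mathbb R^d$, and:

- **(a)** the points on each root-to-leaf path fit in a ball of radius $1$;
- **(b)** if $v$ has two children, their two points together with the points on the path to $v$ do not fit in a ball of radius $1+\eta$.

The *site* of a node is the pair consisting of its depth and its point. Many nodes may share a site, although (a) and (b) imply that siblings do not. The unique site of depth one is the *hub*.

**Proposition 2.3.** *For every $d$ there is $c>0$ such that, for each integer $b\ge3$ and each $0\le\eta\le c\,2^{-b}/b^2$, there is a separating tree of depth $1+2d+2db$ with $2^{db}$ leaves and $O(b2^b)$ sites.*

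We place many locations at each site, and at least half of all locations at the hub. We start from $1-e^{-|S|/k}$ and subtract a small penalty, built from one affine form for each node of the tree. Every large feasible set is penalized, so all feasible sets have value below $1-1/e$.

We then hide a set of value almost $1$ along a random root-to-leaf path. We show that this is possible provided the penalty never increases in the direction of the hidden set. Only the form of the chosen leaf violates this condition, and a few secret hub locations cancel it. To notice the change, a single query must identify the right leaf and also contain a secret hub location. There are about $q^d\cdot n$ such combinations.

Hiding an optimal set goes back to Nemhauser and Wolsey (1978), and our interpolation between the visible and hidden functions follows the smoothing method of Vondrák (2013). Li, Liu, and Vondrák (2020) penalize imbalance between layers of elements. Chen and Peng (2022) use trees, and secrets that are revealed only by querying the right elements together. The new ingredients here are the separating tree, its penalty, and a planting lemma that accepts any sufficiently flat penalty that does not increase in the hidden direction.

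## 3 Explicit Problem: Probabilistic Maximum Coverage with Locality Constraints

The functions above are not claimed to be coverage functions. In the birding application the algorithm is given the probability $p_{ij}$ of observing species $i$ at location $j$, and
$$f(S)=\sum_{i=1}^m\Big(1-\prod_{j\in S}(1-p_{ij})\Big).$$
`EnumAllCircles` then takes $O(n^3mk)$ time. The next theorem gives evidence that reading the probabilities does not lower the exponent of $n$.

**Theorem 3.1.** *Fix $d\ge1$ and $0<\lambda<1$. Suppose that an algorithm for* `(k,r)-BestPlaces` *in $\mathbb R^d$, with all $p_{ij}\in\{0,1\}$, runs in time $n^{d+1-\lambda}(mk)^{O(1)}$ and returns a $(1-1/e,0)$-approximation with probability at least $2/3$. Then satisfiability of CNF formulas with $N$ variables and at most $2^{N^{1/4}}$ clauses can be decided with bounded error in time*
$$2^{(1-\lambda/(d+1))N+o(N)}.$$

The exponent $3$ is therefore optimal in the plane, under the hypothesis that these formulas admit no randomized $2^{(1-\epsilon)N}$ algorithm for any fixed $\epsilon>0$. This is a version of the unbounded-width hypothesis of Cygan et al. (2016), strengthened by allowing randomization and limiting the number of clauses. We do not use the recently refuted hypotheses on clauses of fixed width; MIT Hardness Group (2026) discusses the distinction.

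The reduction encodes the same formula $\varphi$ twice. The first encoding is geometric. It splits the variables into blocks, as in Williams (2005), and compares numbers through fingerprints of their prefixes, as in Nisan (1993). Given weights on a family of sets, call the total weight of the sets containing an element its *load*.

**Proposition 3.2.** *Let $\varphi$ have $N=(d+1)b$ variables and $M$ clauses, and put $\xi=1/(20dbM)$. In time $2^b(N+M)^{O(1)}$ one can construct a radius $r$, an integer $k_0$, a universe $\Omega$ of size $(N+M)^{O(1)}$, and a family of items. Each item is a subset of $\Omega$ of size $|\Omega|/k_0$ placed at a point of $\mathbb R^d$. Moreover:*

1. *If $\varphi$ is satisfiable, some $k_0$ items in a ball of radius $r$ cover $\Omega$.*
2. *Otherwise, every nonnegative weighting of the items in a ball of radius $r$ gives some element a load outside $[1-\xi,1+\xi]$.*

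The second encoding is the reduction of Feige (1998). We need it with a subconstant error, so we include a proof that tracks the size.

**Proposition 3.3.** *Given $\varphi$ of length $s$ and $0<\epsilon<1/2$, in time $2^{O(\log^3(s/\epsilon))}$ one can construct a universe $U$, a family $\mathcal F$ of subsets, and an integer $\kappa\le|\mathcal F|$ such that:*

1. *If $\varphi$ is satisfiable, some $\kappa$ members of $\mathcal F$ cover $U$.*
2. *Otherwise, for every $j$, any $j$ members leave at least an $e^{-j/\kappa}-\epsilon$ fraction of $U$ uncovered.*

By itself, the second encoding gives hardness only above $1-1/e$, as it must. In the product of the two, uneven loads and the strict convexity of $e^{-x}$ push the unsatisfiable case just below $1-1/e$. The greedy guarantee then decides $\varphi$.

## 4 Conclusions

Running greedy in every candidate circle is an essentially optimal way to guarantee $1-1/e$. This holds unconditionally for black-box submodular objectives, and conditionally for explicit coverage objectives. In the black-box setting, a grid of centers makes essentially optimal use of a relaxed radius.

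These are worst-case asymptotic statements with large logarithmic factors, so they are consistent with the success of sampling on *eBird* data. At the exact radius, our query bound tolerates only an inverse-polylogarithmic loss in the ratio. We do not claim a cubic bound for a fixed constant below $1-1/e$.

## A Appendix

Implied constants may depend on $d$. We write $t_+=\max\{t,0\}$, and $e_a$ for the $a$th unit vector. Both constructions put several locations at one point. This is only a convenience: shrinking the configuration slightly and then perturbing it makes the locations distinct without changing which sets are feasible.

### Enumerating Balls: Proof of Proposition 2.1

The subset of $P$ in a ball of radius $r$ is determined by the signs of $n$ quadratic polynomials in the center. There are $O(n^d)$ sign patterns (Pollack and Roy 1993), so these subsets have total size $O(n^{d+1})$.

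If $1/\eta<n$, use instead the balls of radius $(1+\eta)r$ centered on a grid of spacing $\eta r/\sqrt d$. One of them contains an optimal set, and each location lies in $O(\eta^{-d})$ of them.

In both cases we obtain subsets of total size $O(nq^d)$. We solve each and return the best answer. Greedy uses $O(k)$ queries per location. Stochastic greedy (Mirzasoleiman et al. 2015), with its error parameter a small multiple of $1/k$, attains $1-1/e$ in expectation with $O(\log 2k)$ queries per location, as noted by Jiang et al. (2026). □

### Building the Tree: Proof of Proposition 2.3

Let $c_0=c_0(d)$ be sufficiently small, and set
$$h_0=c_0/b,\qquad h_j=\tfrac12(1-1/b)\,h_{j-1},\qquad \rho_j=h_j/b\qquad(1\le j\le b).$$
Then $2h_j<h_{j-1}\le3h_j$ and $h_j\ge h_02^{-j}/4$. With $c=c_0/16$ we have $\eta\le\rho_j/4$ for all $j$.

For an axis-parallel box $B$, let $3B$ be the concentric box with tripled sides. We grow the tree so that each current leaf $v$ has a box $B_v$ with two properties:

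- **(I)** Every point of $B_v$ is within distance $1$ of all points on the path to $v$.
- **(II)** Every point within distance $1+\eta$ of all points on that path lies in $3B_v$.

Below the root, start with a path carrying the origin and the $2d$ points $\pm(1-h_0)e_a$. Give its last node the box $[-h_0/2,h_0/2]^d$. The squared distances in (I) are at most $1-h_0+dh_0^2/4\le1$. A point $y$ as in (II) has $|y_a|\le h_0+\eta\le3h_0/2$ for every $a$.

For $j=1,\dots,b$, and within each round for $a=1,\dots,d$, we split every current leaf $v$. The side of $B_v$ along axis $a$ has length $h_{j-1}$. Remove from its middle a gap of length $h_{j-1}/b>2\rho_j$. This leaves two boxes whose sides along that axis have length $h_j$.

Let $B'$ be one of them, with side $[\alpha,\alpha']$. A *lower wall* for $B'$ is a point within distance $1$ of all of $B'$, and at distance more than $1+\eta$ from every $y\in3B_v$ with $y_a<\alpha-\rho_j$. An *upper wall* is defined in the same way with $y_a>\alpha'+\rho_j$.

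To find a lower wall, fix $y^0\in B'$ with $y^0_a=\alpha$. Let $s=we_a$, where $w$ is the largest multiple of $\rho_j/4$ with $\|y^0-we_a\|\le1-\rho_j/4$. Then
$$1-\rho_j/2<\|y^0-s\|\le1-\rho_j/4,\qquad w=1+O(h_0).$$
The box $3B_v$ lies within $O(h_0)$ of the origin and has diameter $O(h_j)$. On it, the gradient of $y\mapsto\|y-s\|$ is $-e_a+O(h_0)$. Hence for $y\in3B_v$,
$$\|y-s\|=\|y^0-s\|-(y_a-\alpha)+O(h_0h_j).$$
Since $h_0h_j=c_0\rho_j$, the error is at most $\rho_j/4$ in absolute value. The distance is thus at most $1$ on $B'$, and exceeds $1+\rho_j/4$ when $y_a<\alpha-\rho_j$. So $s$ is a lower wall. An upper wall is found symmetrically near $-e_a$.

For each of the two boxes, attach to $v$ a path of two nodes. The first carries the wall for the side that borders the gap. The second carries the other wall and becomes the leaf with that box.

Property (I) persists because $B'\subseteq B_v$, and (II) because $\rho_j\le h_j$. Property (I) gives (a). For (b), a center that served the path to $v$ and both children would lie in $3B_v$. Its $a$th coordinate would be at most $\rho_j$ above the lower end of the gap and at most $\rho_j$ below the upper end, which is impossible.

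The depth and the number of leaves are as claimed. Each of the $2d$ depths created in round $j$ has $O(h_0/\rho_j)=O(b2^j)$ possible points, so there are $O(b2^b)$ sites. □

### The Penalty

Fix a separating tree of depth $T\ge2$ and an assignment of the locations to its sites. For $x\in\mathbb R^P$, let $|x|$ be the sum of the coordinates. Let $x(A)$ be the sum over a set $A$ of locations, or over the locations at a set $A$ of sites.

For an internal node $v$, consider the nodes that are not on the path from the root to $v$ but whose parent is. Let $A_v$ be the set of their sites. For a leaf $z$, let $A_z$ be the set of all sites not on the path to $z$. Define
$$\ell_v(x)=\frac{|x|}{T}-x(A_v)\quad(v\text{ internal}),\qquad \ell_z(x)=\frac{2|x|-1}{4T}-x(A_z)\quad(z\text{ a leaf}).$$
Put $\sigma=1/(16T^2)$, $\mu=T+4$, $\Gamma=2\mu/\sigma$ and $\gamma=1/(6400\,\Gamma^3)$. The penalty is
$$g(x)=\gamma\big(1-(1-\Phi(x))_+^4\big),\qquad \Phi(x)=\sum_{\text{nodes }v}\big(\ell_v(x)_+/\sigma\big)^{\mu}.$$
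It is a nondecreasing function of each form, and it equals $\gamma$ as soon as one form reaches $\sigma$.

**Lemma A.1.** *Let $x\ge0$.*

1. *If $|x|\ge3/4$ and the support of $x$ fits in a ball of radius $1+\eta$, then $g(x)=\gamma$.*
2. *If $\ell_v(x)<\sigma$ for all internal $v$, then at most one leaf $z$ has $\ell_z(x)>0$.*

*Proof.* (1) Starting at the root, move to a child whose point lies in the ball for as long as possible. By (b), all siblings of the visited nodes lie outside the ball. If we stop at an internal node $v$, then $x(A_v)=0$, so $\ell_v(x)\ge\sigma$.

Suppose we reach a leaf $z$ and all internal forms are below $\sigma$. For each proper ancestor $v$ of $z$, the only site of $A_v$ in the ball is that of the next node on the path. This site therefore carries more than $|x|/T-\sigma$. Summing over the $T$ ancestors gives $x(A_z)<T\sigma$. Hence $\ell_z(x)>1/(8T)-1/(16T)\ge\sigma$.

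(2) Suppose that leaves $z\ne z'$ both have positive forms, and let $v$ be their lowest common ancestor. Siblings have different sites, so $A_v\subseteq A_z\cup A_{z'}$. Thus $x(A_v)<(2|x|-1)/(2T)$, which gives $\ell_v(x)>1/(2T)>\sigma$, a contradiction. □

Now let $k$ be a multiple of $T$ and let $z^*$ be a leaf. Let $O$ consist of $k/T$ locations from each site on the path to $z^*$. Let $H$ be the part of $O$ at the hub, and put $o=\mathbf 1_O/k$. Define $g^*$ like $g$, but with $\ell_{z^*}(x)$ replaced by $\ell_{z^*}(x)-x(H)$.

**Lemma A.2.** *The function $g^*$ is $C^3$, takes values in $[0,1/100]$, and vanishes at $0$. Its partial derivatives of orders one to three are at most $1/100$ in absolute value, and $\nabla g^*(x)\cdot o\le0$ for all $x$.*

*Proof.* Smoothness and the range are clear, and no form is positive at $0$.

All linear coefficients of the forms lie in $[-1,1]$. For the modified form this uses that the hub is not in $A_{z^*}$. There are at most $2^\mu$ forms. Write $\Phi^*$ for the modified sum. Where $\Phi^*\le1$, Hölder's inequality bounds each partial derivative of $\Phi^*$ of order $j\le3$ by
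$$(\mu/\sigma)^j\sum_{\text{forms }\ell}(\ell_+/\sigma)^{\mu-j}\le(\mu/\sigma)^j(2^\mu)^{j/\mu}=\Gamma^j.$$
The first three derivatives of $1-(1-t)_+^4$ on $t\ge0$ are bounded by $4$, $12$ and $24$. By the chain rule, the derivatives of $g^*$ are bounded by $\gamma(4+36+24)\Gamma^3=1/100$. Where $\Phi^*>1$ they vanish.

It remains to check that no form increases in direction $o$. The path to $z^*$ meets $A_v$ for every node $v\ne z^*$, internal or not, so $o(A_v)\ge1/T$. Since $|o|=1$, these forms do not increase. The modified form has slope $1/(2T)-o(H)=-1/(2T)$. □

### Planting an Optimal Set

**Lemma A.3.** *Let $O\subseteq P$ have size $k$, put $o=\mathbf 1_O/k$, and let $g^*$ be any function with the properties in Lemma A.2. Let $0<\tau\le10^{-3}$ and $\delta=16\tau\ln(1/\tau)$. There is a monotone submodular $f^*:2^P\to[0,1-\delta]$ with $f^*(\emptyset)=0$ such that, writing $x=\mathbf 1_S/k$:*

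1. *$f^*(S)=1-\delta$ if $S=O$ or $|x|\ge\ln(6/\delta)$;*
2. *$f^*(S)=\min\{1-\delta,\;1-e^{-|x|}(1+g^*(x))\}$ if $|S\cap O|\le\tau k$.*

*Proof.* Put $\beta=1/100$. For $x\in[0,1/k]^P$ write $x=a+w$, with $a$ supported outside $O$ and $w$ supported on $O$. Let $y=|w|\in[0,1]$.

We construct a function $u(x)=e^{-|a|}W(a,w)$ whose first partial derivatives are nonpositive and whose second partial derivatives are nonnegative. Use indices $i,j\notin O$ and $h,h'\in O$, and write $D_i=1-\partial_i$. The requirement is that the five quantities
$$D_iW,\qquad D_iD_jW,\qquad-\partial_hW,\qquad-D_i\partial_hW,\qquad\partial_h\partial_{h'}W\tag{1}$$
are nonnegative.

*(Visible function)* Let $W_0=e^{-y}(1+g^*(a+w))$. Each of its quantities (1) equals $e^{-y}$ times a number within $4\beta$ of $1$. All five are therefore at least $(1-4\beta)/e>1/3$.

*(Hidden function)* Let $W_1=1-y+V$, where
$$V=(1-y)\,g^*(a)+\nabla g^*(a)\cdot(w-y^2o).$$
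Since $0\le w\le o$, we have $\|w-y^2o\|_1\le(1-y)+(1-y^2)\le3(1-y)$. So $V$ and its first and second partial derivatives in $a$ are bounded by $4\beta(1-y)$. The first two quantities for $W_1$ are thus at least $(1-16\beta)(1-y)\ge0$. Next,
$$\partial_hV=-g^*(a)+(\partial_hg^*)(a)-2y\,\nabla g^*(a)\cdot o.$$
Both this expression and its derivative in $a_i$ are bounded by $4\beta$. The third and fourth quantities are thus at least $1-8\beta>1/3$. The fifth equals $-2\nabla g^*(a)\cdot o\ge0$.

*(Interpolation)* Let $\Delta=W_1-W_0$. At $w=0$ we have $\Delta=0$ and $\partial_h\Delta=0$ for every $a$. The second partial derivatives in $w$ of both $\Delta$ and $\partial_i\Delta$ are bounded by $1+6\beta\le2$. Taylor's theorem gives
$$|\Delta|\le y^2,\qquad|\partial_i\Delta|\le y^2,\qquad|\partial_h\Delta|\le2y.\tag{2}$$

Let $\theta(y)=\psi(y)=0$ for $y\le\tau$. For $y>\tau$ let
$$\theta(y)=(1-\tau/y)^2,\qquad\psi(y)=12\tau\int_\tau^y\ln(t/\tau)\,dt.$$
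Both functions are $C^1$. For $\tau<y\le1$ they satisfy
$$0\le\theta'\le2\tau/y^2,\qquad|\theta''|\le4\tau/y^3,\qquad0\le\psi,\psi'\le12\tau\ln(1/\tau),\qquad\psi''=12\tau/y.$$

Set $W=(1-\theta)W_0+\theta W_1+\psi$. Each quantity (1) for $W$ is the corresponding convex combination of those for $W_0$ and $W_1$, plus an extra term. The extra terms vanish for $y<\tau$. For $y>\tau$ they are, in order,
$$\psi,\qquad\psi,\qquad-\theta'\Delta-\psi',\qquad-\theta'D_i\Delta-\psi',\qquad\theta''\Delta+\theta'(\partial_h\Delta+\partial_{h'}\Delta)+\psi''.$$
The first two are nonnegative. By (2), the third and fourth are at least $-4\tau-12\tau\ln(1/\tau)\ge-\delta>-1/3$. The fifth is at least $(-4-8+12)\tau/y=0$. So all five quantities for $W$ are nonnegative when $y\ne\tau$.

The first partial derivatives of $u$ are continuous across $y=\tau$. They are therefore nonpositive, and nondecreasing in every coordinate, on the whole cube. Thus $S\mapsto1-u(\mathbf 1_S/k)$ is monotone and submodular, and so is its truncation
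$$f^*(S)=\min\{1-\delta,\;1-u(\mathbf 1_S/k)\}.$$

*(Values)* For $y\le\tau$ we have $W=W_0$. This gives statement 2 and $f^*(\emptyset)=0$. At $x=o$ we have $W_1=0$, so $u(o)\le2\tau+\psi(1)\le\delta$. Finally, $W\le2$ and $|a|\ge|x|-1$, so $u(x)\le2e^{1-|x|}\le\delta$ when $|x|\ge\ln(6/\delta)$. □

### Counting Queries: Proof of Theorem 2.2

*(Parameters)* For a given $b$, take the tree of Proposition 2.3. It has depth $T=O(b)$, $L=2^{db}$ leaves and $J=O(b2^b)$ sites. Let $\tau=\gamma^2$ and $\delta=16\tau\ln(1/\tau)$. Since $\gamma<10^{-6}$, we have $\delta\le\gamma/30$. Let $k$ be the least multiple of $T$ with $\tau k\ge2T+3$, and put $K=k\ln(6/\delta)$. All of $1/\gamma$, $k$ and $K$ are $b^{O(1)}$.

We need $\eta\le c2^{-b}/b^2$ and $n\ge8JKk$. Both follow from $q\ge2^bb^{C_1}$ for a suitable constant $C_1$. Choose the largest $b$ satisfying this inequality. Then $b=O(\log q)$ and $L\ge q^d/(\log q)^{O(1)}$.

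Place $n'=\lfloor n/(2J)\rfloor$ locations at every site other than the hub. Note that $n'\ge n/(4J)\ge2Kk$. Place the remaining locations, at least $n/2$ of them, at the hub.

*(Instances)* Choose $z^*$ uniformly. Choose $O$ by taking $k/T$ locations uniformly from each site on its path, independently across sites. Let $f^*$ be given by Lemmas A.2 and A.3. By (a) the set $O$ is feasible, so $OPT=1-\delta$.

We compare $f^*$ with a reference function that does not depend on these choices:
$$f^0(S)=\min\{1-\delta,\;1-e^{-|x|}(1+g(x))\},\qquad x=\mathbf 1_S/k.$$
Every set of at most $k$ locations in a ball of radius $1+\eta$ satisfies
$$f^0(S)\le1-(1+\gamma)/e.\tag{3}$$
For $|x|\ge3/4$ this follows from Lemma A.1(1). For $|x|<3/4$ it follows from $e^{-3/4}>(1+\gamma)/e$.

*(One query)* Fix $S$. If $|S|\ge K$, both functions equal $1-\delta$. Otherwise, $f^*(S)\ne f^0(S)$ requires $|S\cap O|>\tau k$ or $g^*(x)\ne g(x)$.

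Any $j$ given locations all lie in $O$ with probability at most $(k/n')^j$. Take $j=2T+4$, and use $J\le2^{T+1}$ and $L\le2^T$. The first event has probability at most
$$\Big(\frac{Kk}{n'}\Big)^{2T+4}\le\frac{4JKk}{n}\,2^{-2T-3}\le\frac{Kk}{nL}.$$

The second event requires that all internal forms are below $\sigma$, that $\ell_{z^*}(x)>0$, and that $S$ meets $H$. By Lemma A.1(2), at most one value of $z^*$ qualifies. The set $H$ is independent of $z^*$ and meets $S$ with probability at most $2Kk/n$. Altogether,
$$\Pr[f^*(S)\ne f^0(S)]\le\frac{3Kk}{nL}.$$

*(All queries)* Consider an algorithm that makes at most $Q$ queries, and fix its random bits. Run it with answers from $f^0$, stopping it if it attempts more than $Q$ queries. Its queries and its output form at most $Q+1$ sets that do not depend on $z^*$ or $O$. Except with probability $\pi=3(Q+1)Kk/(nL)$, the functions $f^*$ and $f^0$ agree on all of these sets, and the run on $f^*$ is identical.

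In that case, by (3), an output that meets the two constraints has ratio at most
$$\frac{1-(1+\gamma)/e}{1-\delta}\le1-\frac{1+\gamma}{e}+\delta\le1-\frac1e-\frac\gamma3.$$
No output has ratio above $1$. Averaging over the random bits, a $(1-1/e-\gamma/6,\eta)$-approximation in either randomized sense must have $\pi\ge\gamma/6$. Therefore
$$Q+1\ge\frac{\gamma nL}{18Kk}\ge\frac{nq^d}{(\log q)^{O(1)}}.$$
Taking $C$ large enough completes the proof. □

### Encoding a Formula: Proof of Proposition 3.2

Split the variables into blocks $0,\dots,d$ of size $b$. Identify an assignment to a block with an integer $j\in[0,2^b)$, with bits $j_1,\dots,j_b$, most significant first. Let $\mathbb F$ be a prime field with between $b/\xi$ and $2b/\xi$ elements, and put $P_{j,t}(X)=\sum_{i\le t}j_iX^{i-1}$. If $j$ and $j'$ differ in their first $t$ bits, then $P_{j,t}$ and $P_{j',t}$ agree on at most a $\xi$ fraction of $\mathbb F$.

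*(Items)* Let $G=2d4^b$ and $r=G+1/4$. The items are divided into $k_0=2d+1+M$ *roles*.

- For $a=1,\dots,d$, the roles $L_a$ and $R_a$ each have one item for every assignment $j$ to block $a$. It lies at $(G+j)e_a$ for $L_a$, and at $(-G+j)e_a$ for $R_a$.
- The role $L_0$ has one item at the origin for every assignment to block $0$.
- Each clause has a role, with one item at the origin for every nonzero vector $(\nu_0,\dots,\nu_d)\in\{0,1\}^{d+1}$.

*(Universe)* A *test* names two roles and assigns a bit to each of their items. We use two kinds.

- For $1\le a\le d$, $1\le t\le b$ and $\alpha,\beta\in\mathbb F$, there is a test on $L_a$ and $R_a$. In both roles, item $j$ has bit $1$ exactly when $P_{j,t}(\alpha)=\beta$.
- For each clause and $0\le a\le d$, there is a test on $L_a$ and the role of the clause. Item $j$ has bit $1$ exactly when it makes a literal of the clause true. Item $\nu$ has bit $\nu_a$.

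Each test contributes two elements $\omega_0,\omega_1$ to $\Omega$. An item with bit $i$ contains $\omega_i$ if it belongs to the first role, and $\omega_{1-i}$ if it belongs to the second.

We also give each role one or more private elements, contained in all its items and in no others. Their numbers are chosen so that all items have the same size. The item sizes, summed over the roles, count each test twice and each private element once, so the common size is $|\Omega|/k_0$. The bounds on size and time follow.

*(Satisfiable case)* Let $j^{(0)},\dots,j^{(d)}$ be the blocks of a satisfying assignment. Choose the corresponding item from each $L_a$ and $R_a$. For each clause, choose the vector recording which blocks satisfy it. In every test the two chosen bits agree, so $\Omega$ is covered. The squared distance from $(j^{(1)},\dots,j^{(d)})$ to any chosen item is at most $G^2+d4^b<r^2$.

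*(Unsatisfiable case)* Suppose that a weighting of the items in a ball of radius $r$ has all loads in $[1-\xi,1+\xi]$. We find a satisfying assignment.

By the private elements, each role has total weight within $\xi$ of $1$. Normalize each role to a probability distribution. This changes the weight of any subset of the role by at most $\xi$. The load of $\omega_1$ then shows that, in every test, the two roles have bit $1$ with probabilities that differ by at most $3\xi$.

Fix $a\ge1$. Items $j$ of $L_a$ and $j'$ of $R_a$ with $j>j'$ are at distance at least $2G+1>2r$. So there is an assignment $z_a$ with $j\le z_a\le j'$ for all $j$ and $j'$ in the respective supports.

Let $l_t$ and $r_t$ be the probabilities, under $L_a$ and $R_a$, that the first $t$ bits differ from those of $z_a$. Average the tests with $\beta=P_{z_a,t}(\alpha)$ over $\alpha$. The average probability of bit $1$ lies in $[1-l_t,1-l_t+\xi]$ for $L_a$, and in $[1-r_t,1-r_t+\xi]$ for $R_a$. Hence $|l_t-r_t|\le4\xi$.

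If bit $t$ of $z_a$ is $0$, no $j\le z_a$ first differs from $z_a$ there, so $l_t=l_{t-1}$. If it is $1$, then similarly $r_t=r_{t-1}$. Thus $\max\{l_t,r_t\}$ starts at $0$ and grows by at most $4\xi$ per step. In particular, $l_b\le4b\xi$.

Consider a clause satisfied by none of $z_1,\dots,z_d$. Its role has $\Pr[\nu_a=1]\le(4b+3)\xi$ for each $a\ge1$. Since $\nu\ne0$, it has $\Pr[\nu_0=0]\le d(4b+3)\xi$. A random item of $L_0$ therefore fails to satisfy the clause with probability at most
$$d(4b+3)\xi+3\xi\le10db\,\xi=\frac1{2M}.$$
By a union bound, some assignment to block $0$ satisfies all these clauses. So $\varphi$ is satisfiable. □

### Feige's Reduction with Small Error: Proof of Proposition 3.3

We use the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998), in the regular form used by Feige (1998). Given $\varphi$ and $0<\zeta<1/2$, in time $s^{O(\log(1/\zeta))}$ one can construct a simple biregular bipartite graph on $V_1\cup V_2$, alphabets $\Sigma_1,\Sigma_2$ of size $\zeta^{-O(1)}$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its endpoint in $V_1$ to the label of its endpoint in $V_2$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\zeta$ fraction.

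*(Construction)* Put $\epsilon_0=\epsilon/5$ and $\Lambda=\ln(1/\epsilon_0)$. Let $D$ be the least power of two that is at least $\Lambda/\epsilon_0$, and set
$$R=\lceil D\Lambda/\epsilon_0\rceil,\qquad\zeta=\epsilon_0/(DR)^2,\qquad t=\lceil e^2\Lambda\rceil.$$
Let $U$ be the sample space of the following experiment. Choose $v\in V_2$ uniformly. Choose pairwise independent uniform edges $e_0,\dots,e_{D-1}$ at $v$. Independently, choose $h:\Sigma_2\to\{0,\dots,D-1\}$ with $t$-wise independent uniform values.

For the edges, number those at $v$ modulo its degree. Let $e_i=c_0+\sum_l i_lc_l$, where $i_1,\dots,i_{\log_2D}$ are the bits of $i$ and the coefficients $c_l$ are uniform residues. For $h$, take $\log_2D$ bits of a random polynomial of degree less than $t$, over the smallest field of characteristic two with at least $\max\{D,|\Sigma_2|\}$ elements. These choices give the claimed size and time.

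For $u\in V_1$ and $\alpha\in\Sigma_1$, the family $\mathcal F$ has a set $F_{u,\alpha}$. It contains the outcomes in which, for some $i$, the edge $e_i$ meets $u$ and $h(\pi_{e_i}(\alpha))=i$. Put $\kappa=|V_1|$.

*(Satisfiable case)* Take the sets given by a labeling that satisfies every edge. An outcome in which $v$ has label $\beta$ is covered through the index $i=h(\beta)$.

*(Unsatisfiable case)* We may assume that the $j$ sets are distinct and that $j\le\Lambda\kappa$, since the bound is negative for larger $j$. The sets give each $u\in V_1$ a list of labels. The endpoint $u_i\in V_1$ of $e_i$ is uniform. By Markov's inequality, some $u_i$ has a list longer than $R$ with probability at most $D\Lambda/R\le\epsilon_0$.

For $i\ne i'$, let $\chi$ be the probability that the lists of $u_i$ and $u_{i'}$ have length at most $R$ and have intersecting images under $\pi_{e_i}$ and $\pi_{e_{i'}}$. Label each $u$ randomly from its list, or arbitrarily if the list is empty. Label each $v$ by projecting along a random edge. In expectation this satisfies at least a $\chi/R^2$ fraction of the edges, so $\chi\le R^2\zeta$. Hence, except with probability $\epsilon_0+D^2R^2\zeta=2\epsilon_0$, the $D$ projected lists are pairwise disjoint.

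Fix edges for which they are disjoint, and let $Z$ be the total length of the $D$ lists. The outcome is covered exactly when one of at most $Z$ events $h(\beta)=i$ occurs, and these events involve distinct $\beta$.

Suppose $Z\le D\Lambda$. The first $t$ inclusion–exclusion sums are the same as for independent events, and the $t$th is at most $\Lambda^t/t!\le e^{-t}\le\epsilon_0$. By the Bonferroni inequalities, no event occurs with probability at least
$$(1-1/D)^Z-2\epsilon_0\ge e^{-Z/D}-\frac{Z}{2D^2}-2\epsilon_0\ge e^{-Z/D}-3\epsilon_0.$$
For $Z>D\Lambda$ the last expression is negative, so it is still a lower bound.

Over all choices of the edges, $E[Z]=Dj/\kappa$. By Jensen's inequality, the uncovered fraction is at least $E[e^{-Z/D}]-5\epsilon_0\ge e^{-j/\kappa}-\epsilon$. □

### Combining the Encodings: Proof of Theorem 3.1

Add at most $d$ unused variables so that $N=(d+1)b$. Apply Proposition 3.2 to $\varphi$. Apply Proposition 3.3 to the same $\varphi$ with $\epsilon=\xi^2/(10|\Omega|)$.

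The species are the elements of $\Omega\times U$. For each item $I$ and each $F\in\mathcal F$, create a location at the point of $I$. The species in $I\times F$ are observed there with probability $1$, and all others with probability $0$. Keep the radius $r$, and put $k=k_0\kappa$.

If $\varphi$ is satisfiable, the product of the two covers is feasible and covers every species. So $OPT=m$.

Suppose that $\varphi$ is unsatisfiable, and let $S$ be a nonempty feasible set. Repeat locations of $S$ to obtain a list of exactly $k$. Give each item a weight equal to its number of occurrences divided by $\kappa$, and let $x_\omega$ be the load of $\omega$. The total weight is $k_0$ and each item has size $|\Omega|/k_0$, so the average load is $1$. By Proposition 3.2, some load differs from $1$ by more than $\xi$.

The species in $\{\omega\}\times U$ are served by $\kappa x_\omega$ members of $\mathcal F$, counted with repetition. At least an $e^{-x_\omega}-\epsilon$ fraction of them is therefore missed. We have $e^{-x}\ge(2-x)/e$ for all $x$, and the difference is at least $\xi^2/(3e)$ when $|x-1|\ge\xi$. So the fraction of all species missed is at least
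$$\frac1{|\Omega|}\sum_\omega e^{-x_\omega}-\epsilon\ \ge\ \frac1e+\frac{\xi^2}{3e|\Omega|}-\epsilon\ >\ \frac1e.$$
Every feasible set thus has value below $(1-1/e)m$.

To decide $\varphi$, run the assumed algorithm and accept if its output is feasible and has value at least $(1-1/e)m$.

The numbers $m$, $k$ and $|\mathcal F|$ are $2^{O(\log^3(N+M))}$, which is $2^{o(N)}$ for $M\le2^{N^{1/4}}$. There are $n=2^{b+o(N)}$ locations, with coordinates of $O(\log n)$ bits, and the instance can be written in time $2^{b+o(N)}$. The total time is $2^{(d+1-\lambda)b+o(N)}$, as claimed. □
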